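# Exhaustive Search for Least Trimmed Squares and Best Subset Selection: Tight Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the enumeration in exact algorithms for least trimmed squares (LTS) regression can be avoided in the worst case. Under the Strong Exponential Time Hypothesis (SETH), we show that deciding whether a linear model fits $h$ of $n$ observations exactly cannot be done in time $\binom nh^{1-\varepsilon}$, up to factors polynomial in the input length, for any $\varepsilon>0$. This holds with at most $h$ features, for every efficiently computable $h=h(n)$ such that $h$ and $n-h$ are nondecreasing and at least $(\log\log n)^5$. In this range, trying all subsets has the optimal exponent for LTS and for best subset selection, even if any approximation factor is allowed. Under SETH, exact penalized LTS also has no $2^{(1-\varepsilon)n}$-time algorithm, even with a ridge penalty and integer data of polynomial magnitude. Under the nondeterministic version of SETH, the exponents are also tight for every efficiently checkable branch-and-bound tree, whatever its formulation or branching rule. The proof encodes a sparse Boolean formula with only slightly more than one linear equation per variable.

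## 1. Introduction

A robust regression method has to decide which observations to trust. The least trimmed squares estimator of Rousseeuw (1984) makes this decision part of the fit. Given a matrix $\boldsymbol X\in\mathbb R^{n\times p}$ with rows $\boldsymbol x_i^\top$, responses $\boldsymbol y\in\mathbb R^n$ and a coverage $h$, it solves

$$
\min_{\boldsymbol\beta\in\mathbb R^p}\ \min_{S\subseteq[n],\,|S|=h}\ \sum_{i\in S}(y_i-\boldsymbol x_i^\top\boldsymbol\beta)^2 . \tag{1}
$$

We write $k=n-h$ for the number of discarded observations. The penalized form charges a price $\mu>0$ for each discarded observation and allows a ridge term with $\lambda\ge0$:

$$
\min_{\boldsymbol\beta\in\mathbb R^p,\ \boldsymbol z\in\{0,1\}^n}\ \frac12\sum_{i=1}^n(y_i-\boldsymbol x_i^\top\boldsymbol\beta)^2(1-z_i)+\frac\lambda2\|\boldsymbol\beta\|_2^2+\mu\sum_{i=1}^n z_i . \tag{2}
$$

Selecting columns instead of rows gives best subset selection with $n$ candidate features:

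$$
\min_{\boldsymbol w\in\mathbb R^n,\ \|\boldsymbol w\|_0\le k}\ \|\boldsymbol b-\boldsymbol A\boldsymbol w\|_2^2 . \tag{3}
$$

Exhaustive search solves these problems with $\binom nh$, $2^n$ and $\binom nk$ least squares fits, respectively. Mixed-integer optimization (MIO) is often much faster in practice. Gómez and Neto (2023) derived strong conic formulations of LTS. Meng, Gómez and Mazumder (2026) added constraints that tie $\boldsymbol z$ to a hyperplane arrangement, and proved that their branch-and-bound tree for (2) has $\mathcal O(\min\{4^n,n^{p+1}\})$ nodes. That guarantee counts the regions of the arrangement and takes no credit for pruning by bounds.

This raises the question of whether a better relaxation, a better branching rule or a different algorithm must succeed in skipping most of the search. The problems are NP-hard (Natarajan 1995, Bernholt 2006), but NP-hardness is compatible with running times such as $2^{n/2}$ or $n^{p/2}$. There is also a reason to expect savings from a quadratic objective. Binary quadratic optimization with polynomially bounded integer coefficients can be solved in time $\mathcal O(1.74^n)$ (Williams 2005).

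### Contributions

We show that, under SETH, no constant fraction of the exponent can be saved. The following statements hold for every $\varepsilon>0$, with running times given up to factors polynomial in the input length. The coverage $h$ may be any efficiently computable function of $n$ such that $h$ and $n-h$ are nondecreasing and at least $(\log\log n)^5$.

- Problems (1) and (3) cannot be approximated within any factor in time $\binom nh^{1-\varepsilon}$ (Theorem 1, Corollaries 1 and 3). This matches exhaustive search.
- Problem (2) with at most $h$ features cannot be solved in time $\binom nh^{1-\varepsilon}$ (Corollary 2). This matches the bound $2^n$ when $h=\lfloor n/2\rfloor$, and the number of regions of the arrangement when $h=o(n)$.
- Time $2^{(1-\varepsilon)n}$ is impossible for (2) even with $\lambda=1$ and integer data of polynomial magnitude (Theorem 2).
- Under nondeterministic SETH, the first two bounds apply to the size of any efficiently checkable branch-and-bound tree, even if all branching decisions and cuts are supplied for free (Corollary 4).

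To our knowledge, these are the first lower bounds that match the base $2$ of exhaustive search for these problems. They are worst-case statements, and we make no claim about well-conditioned designs. They do not cover a constant number of features. The bounds for (2) concern exact or additively accurate solutions, rather than a fixed relative gap.

### Outline

Section 2 reviews enumeration methods, earlier lower bounds and the hypotheses we use. Section 3 proves the lower bound for exact fitting. Section 4 derives the consequences for regression and for branch-and-bound. Two proofs are deferred to Appendix A.

## 2. Review of existing algorithms and lower bounds

Logarithms are to base $2$, and $|I|$ is the binary encoding length of an instance $I$. Our results go through the following decision problem.

> **Exact fit.** Given integer data $(\boldsymbol X,\boldsymbol y)$ and $h$, is there a $\boldsymbol\beta\in\mathbb R^p$ that satisfies at least $h$ of the $n$ equations $\boldsymbol x_i^\top\boldsymbol\beta=y_i$?

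### 2.1. Enumeration and hyperplane arrangements

Exact fit has a folklore branching algorithm. Choose an equation that is neither always true nor always false on the current affine subspace. Either impose it, which lowers the dimension by one, or discard it, which lowers the budget $k$ by one. A node is decided directly if its budget is zero or no such equation remains. By Pascal's rule, the tree has at most $\binom{k+p}{p}$ leaves.

For Problem (2), an optimal $\boldsymbol z$ is determined by the position of $\boldsymbol\beta$ relative to the hyperplanes $\boldsymbol x_i^\top\boldsymbol\beta=y_i\pm\sqrt{2\mu}$. One fit per region therefore suffices. This observation underlies the formulation of Meng et al. (2026), which Xu et al. (2026) extend to other losses. The largest number of regions cut out by $n$ parallel pairs satisfies $\mathcal R(n,p)\le \mathcal R(n-1,p)+2\mathcal R(n-1,p-1)$. Hence, for $p\le n/2$,

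$$
\mathcal R(n,p)\le\sum_{j=0}^p2^j\binom nj\le 2^{p+1}\binom np . \tag{4}
$$

The right-hand side is $\binom np^{1+o(1)}$ when $p=o(n)$.

### 2.2. Earlier lower bounds

Exact fit is NP-hard (Amaldi and Kann 1995). In fixed dimension, Erickson et al. (2006) and Mount et al. (2014) prove lower bounds for least median of squares and LTS, assuming that affine degeneracy is hard to detect. Price et al. (2022) obtain fine-grained hardness of robust regression from a weighted clique conjecture.

The closest earlier work is that of Gupte and Vaikuntanathan (2021). They show that the exponent $k$ in the $n^k$ search for (3) is essentially optimal under conjectures on weighted cliques or lattice problems. Their results under SETH concern norms other than the Euclidean one. For lattice problems, the Euclidean norm is a known obstacle to reductions from SETH (Aggarwal and Kumar 2023). Over a finite field $\mathbb F_q$, Stephens-Davidowitz and Vaikuntanathan (2019) prove under SETH that the analogue of exact fit has no $q^{(1-\varepsilon)p}$-time algorithm. That bound is in terms of the number of unknowns, whereas we must control the number of equations.

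### 2.3. Complexity hypotheses

SETH (Impagliazzo and Paturi 2001) states that for every $\eta>0$ there is an $r$ such that satisfiability of $r$-CNF formulas in $N$ variables cannot be decided in time $\mathcal O(2^{(1-\eta)N})$. Nondeterministic SETH, or NSETH (Carmosino et al. 2016), makes the same assertion about nondeterministic algorithms for unsatisfiability.

Call a CNF formula *$\Delta$-sparse* if each clause has at most $\Delta$ variables and each variable occurs in at most $\Delta$ clauses. We use the sparsification lemma (Impagliazzo et al. 2001; see also Calabro et al. 2006).

**Proposition 1.** *For every $r$ and $\eta>0$ there are a constant $\Delta$ and a deterministic algorithm that, in time $2^{\eta N}N^{\mathcal O(1)}$, writes any $r$-CNF formula in $N$ variables as a disjunction of at most $2^{\eta N}$ $\Delta$-sparse formulas in the same variables.*

Consequently, under SETH, for every $\eta>0$ there is a $\Delta$ such that $\Delta$-sparse satisfiability cannot be decided in time $\mathcal O(2^{(1-\eta)N})$. The corresponding statement for unsatisfiability holds under NSETH. We assume throughout that clauses are nonempty and do not repeat a variable.

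## 3. A tight lower bound for exact fitting

Call an integer function $h(n)$ *regular* if it is computable in time $n^{\mathcal O(1)}$ and, for all large $n$, both $h(n)$ and $n-h(n)$ are nondecreasing and at least $(\log\log n)^5$. Examples are $\lfloor\rho n\rfloor$ and $\lfloor n^\rho\rfloor$ for rational $\rho\in(0,1)$, and $\lfloor\log n\rfloor$. If $h$ is regular, so is $n-h$.

**Theorem 1.** *Assume SETH. Let $h$ be regular and let $\varepsilon>0$. No algorithm decides exact fit, on instances with $n$ observations, coverage $h(n)$ and at most $h(n)$ features, in time*

$$
\binom{n}{h(n)}^{1-\varepsilon}|I|^{\mathcal O(1)} .
$$

To see the difficulty, take $h=n/2$. A formula in $N$ variables must be encoded by barely more than $N$ equations. We cannot afford an equation for each clause, or even two equations for each variable.

The construction has three steps. In Section 3.1, the choice of inliers within a block of equations multiplies a real input by an integer. In Section 3.2, we connect these blocks and use the Chinese remainder theorem to let one multiplication serve many clauses. In Section 3.3, we rule out solutions that give up equations in one block to gain equations in others.

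Several ingredients have precedents. Encoding Boolean variables by subsets of fixed size appears in Cygan et al. (2016). Expressing subset sums through Vandermonde systems goes back to Khachiyan (1995). Williams (2018) and Chen (2018) pack many Boolean products into one integer product by Chinese remaindering, and then enumerate the possible values of the result.

### 3.1. Multiplication by a choice of inliers

Fix integers $1\le m<B$. A *state* is an $m$-element subset of $[B]$. Call $(B,m)$ *narrow* if $m\in\{1,B-1\}$. Put $\hat m=1$ in the narrow case and $\hat m=m$ otherwise. In the narrow case, every set of states is called *admissible*. Otherwise, the admissible sets are those containing exactly one state.

The next proposition constructs a *switch*. It has an input $u$, private unknowns $\boldsymbol\xi$ and an output $o$.

**Proposition 2.** *Let $\mathcal A_q$ be admissible sets indexed by finitely many primes $q$ with product $P$, and let $\Gamma\ge(1+BP)^{2\hat m}$. There are $B$ affine equations in $(u,\boldsymbol\xi)\in\mathbb R\times\mathbb R^m$ and a linear form $o(u,\boldsymbol\xi)$, all with integer coefficients, with the following properties.*

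1. *No point satisfies more than $m+1$ of the equations. A point that satisfies $m+1$ of them has $|u|\le\Gamma$.*
2. *For every state $S$ and every $u\in\mathbb R$, the equations indexed by $S$ have a unique solution $\boldsymbol\xi$. It satisfies $\|\boldsymbol\xi\|_\infty\le\Gamma(|u|+1)$ and $o=s(S)u+c(S)$, where $s(S)$ and $c(S)$ are integers of absolute value at most $\Gamma$.*
3. *For each of the primes $q$, we have $s(S)\equiv\mathbf 1\{S\in\mathcal A_q\}$ and $c(S)\equiv0\pmod q$.*

*Proof.* **Case 1: $m\ne B-1$.** Let $V_q$ be the union of the states in $\mathcal A_q$. Either $m=1$ or $\mathcal A_q$ has one element, so $S\in\mathcal A_q$ if and only if $S\subseteq V_q$. By the Chinese remainder theorem, choose integers $\alpha_j\in((j-1)P,jP]$, for $j\in[B]$, with $\alpha_j\equiv\mathbf 1\{j\in V_q\}\pmod q$ for all $q$. These integers are distinct. Define

$$
v(x)=x^{m+1}+(u+m)x^m+\xi_1x^{m-1}+\dots+\xi_m . \tag{5}
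$$

The equations are $v(-\alpha_j)=0$ for $j\in[B]$, and the output is $o=\xi_m=v(0)$. Write $\sigma(S)=\sum_{j\in S}\alpha_j$.

The polynomial $v$ has at most $m+1$ roots. If the equations in a set $S'$ of size $m+1$ hold, then $u+m=\sigma(S')$, so $|u|\le(m+1)BP\le\Gamma$. This proves part 1.

The equations in a state $S$ hold if and only if

$$
v(x)=\bigl(x+u+m-\sigma(S)\bigr)\prod_{j\in S}(x+\alpha_j). \tag{6}
$$

The absolute values of the coefficients in (6) sum to at most $(1+|u|+mBP)(1+BP)^m\le\Gamma(|u|+1)$. Setting $x=0$ gives $s(S)=\prod_{j\in S}\alpha_j$ and $c(S)=(m-\sigma(S))s(S)$. Both are bounded by $\Gamma$ in absolute value, which proves part 2.

If $S\subseteq V_q$, then $s(S)\equiv1$ and $\sigma(S)\equiv m\pmod q$. Otherwise $s(S)\equiv0\pmod q$. This proves part 3.

**Case 2: $m=B-1$.** Write $\xi_B$ for the form $u-\sum_{j<B}\xi_j$. The equations are $\xi_j=0$ for $j\in[B]$. Choose $\alpha_j\in[1,P]$ with $\alpha_j\equiv\mathbf 1\{[B]\setminus\{j\}\in\mathcal A_q\}\pmod q$ for all $q$, and put $o=\sum_{j\in[B]}\alpha_j\xi_j$. All $B$ equations can hold only if $u=0$. The state $[B]\setminus\{j\}$ gives $\xi_j=u$ and $o=\alpha_ju$. The three properties follow. ∎

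**Example 1.** Let $B=4$, $m=2$, $\mathcal A_5=\{\{1,2\}\}$ and $\mathcal A_7=\{\{2,3\}\}$. Then $\boldsymbol\alpha=(21,36,85,140)$. For an integer input $u$, the state $\{1,2\}$ gives $o=756(u-55)$, which is $u$ modulo $5$ and $0$ modulo $7$. The state $\{2,3\}$ gives $o=3060(u-119)$, which is $0$ modulo $5$ and $u$ modulo $7$. The other states give multiples of $35$. The same four equations thus perform two different tests. ∎

### 3.2. Encoding a sparse formula

Put $d=\lfloor\log\binom Bm\rfloor$ and $L=\Delta^2$. Let $\Phi$ be a $\Delta$-sparse formula in at most $(M-L)d$ variables. We build a network of $M$ switches. It depends on two further integer parameters, $R$ and $Z$.

**Layers and blocks.** Each variable shares a clause with fewer than $L$ others. Greedy coloring therefore partitions the variables into layers $1,\dots,L$ such that the variables of any clause lie in different layers. Split each layer into as few *blocks* of at most $d$ variables as possible. This gives at most $M$ blocks. Add empty blocks to the first layer until there are exactly $M$, and number the blocks by $i\in[M]$. For each block, fix a surjection from the states onto the assignments of its variables. Every state vector $\boldsymbol S=(S_1,\dots,S_M)$ then represents an assignment, and every assignment is represented.

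**Patterns.** A *pattern* is a list $(i_1,\mathcal A_1),\dots,(i_r,\mathcal A_r)$ of blocks in increasing layers, each paired with an admissible set. A state vector *matches* it if $S_{i_j}\in\mathcal A_j$ for all $j$.

A clause is false exactly when each of its blocks is in a state that falsifies the corresponding literal. In the narrow case, this event is one pattern. Otherwise it is a union of at most $\binom Bm^\Delta$ patterns, one for each tuple of falsifying states. Collect these patterns over all clauses. Then $\boldsymbol S$ represents a satisfying assignment if and only if it matches no pattern. Each block occurs in at most $J$ patterns, where $J=\Delta d$ in the narrow case and $J=\Delta d\binom Bm^\Delta$ otherwise.

**Groups and primes.** Split the blocks of each layer into as few *groups* of at most $R$ blocks as possible. Denote the groups by $G_1,\dots,G_T$, so that $T\le M/R+L$. A pattern meets at most $\Delta$ groups, and a group meets at most $RJ$ patterns. We can therefore color the patterns greedily with $\Delta RJ$ colors so that patterns of the same color meet disjoint sets of groups.

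Use the $\Delta RJ$ smallest primes larger than $M$ as the colors. Let $Q$ be their product and $q_{\max}$ the largest of them. By Chebyshev's estimate, $q_{\max}\le(M+\Delta RJ)^{\mathcal O(1)}$. A block occurs in at most one pattern of each color $q$, and that pattern supplies it with a set $\mathcal A_q$. Give each block the switch of Proposition 2 for its at most $J$ primes, with the common bound

$$
\Gamma=(1+Bq_{\max}^J)^{2\hat m}.
$$

**Connections.** Put $K_\ell=MQZ^{\ell-1}$. For a group $G_t$ in layer $\ell$, define

$$
w_t=\theta_t+\sum_{j\text{ in layers}<\ell}\gamma_{tj}\,o_j,\qquad\qquad u_i=w_t+3\Gamma i\quad(i\in G_t). \tag{7}
$$

The output of the network is $F=\sum_{i=1}^M\gamma_{0i}\,o_i$. The integers $\gamma_{tj},\gamma_{0i}\in[0,Q)$ and $\theta_t\in[K_\ell,K_\ell+Q)$ are specified by their residues. For each pattern of color $q$, with blocks $i_1,\dots,i_r$ lying in groups $t_1,\dots,t_r$, we require modulo $q$ that

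$$
\theta_{t_1}\equiv1-3\Gamma i_1,\qquad
\theta_{t_j}\equiv-3\Gamma i_j\ \text{ and }\ \gamma_{t_j,i_{j-1}}\equiv1\quad(2\le j\le r),\qquad
\gamma_{0i_r}\equiv1. \tag{8}
$$

All residues not listed in (8) are zero. The requirements do not conflict, because patterns of one color meet disjoint sets of groups and each pattern meets a group at most once.

Substituting layer by layer, every $w_t$, $u_i$ and $o_i$ becomes an affine function of the private unknowns. The network is thus a system of $MB$ linear equations in $Mm$ unknowns. The large offsets $\theta_t$ keep the inputs away from the range in which a switch can satisfy an extra equation.

**Lemma 1.** *Consider any real values of the unknowns. If $|o_j|\le Z^{\ell-1}$ for all blocks in layers before $\ell$, then all groups and blocks in layer $\ell$ satisfy*

$$
0\le w_t\le3K_\ell,\qquad u_i\ge3\Gamma,\qquad u_i+1\le7\Gamma K_\ell .
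$$

*Proof.* The sum in (7) has absolute value at most $K_\ell$, and $K_\ell\le\theta_t\le2K_\ell$. The bounds on $u_i$ follow from $1\le i\le M\le K_\ell$. ∎

**Proposition 3.** *Suppose $Z\ge7\Gamma^2MQ$. For every state vector $\boldsymbol S$, there is a unique point at which each switch $i$ satisfies the equations in $S_i$. At this point:*

1. *the private unknowns and outputs in layer $\ell$ have absolute value at most $7\Gamma^2K_\ell\le Z^\ell$;*
2. *the value $F(\boldsymbol S)$ of $F$ is an integer with $|F(\boldsymbol S)|\le MQZ^L$;*
3. *$Q$ divides $F(\boldsymbol S)$ if and only if $\boldsymbol S$ represents a satisfying assignment of $\Phi$.*

*Proof.* Apply Proposition 2(2) and Lemma 1 to the layers in order. This gives existence, uniqueness and part 1. It also shows that all inputs and outputs are integers, and part 2 follows.

Consider a pattern $(i_1,\mathcal A_1),\dots,(i_r,\mathcal A_r)$ of color $q$. By (7) and (8), we have $u_{i_1}\equiv1$ and $u_{i_j}\equiv o_{i_{j-1}}\pmod q$ for $j\ge2$. Proposition 2(3) then gives

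$$
o_{i_r}\equiv\prod_{j=1}^r\mathbf 1\{S_{i_j}\in\mathcal A_j\}\pmod q .
$$

Hence $F(\boldsymbol S)$ is congruent modulo $q$ to the number of matched patterns of color $q$. That number is at most $T\le M<q$, so it is zero if and only if $q$ divides $F(\boldsymbol S)$. Applying this to every color proves part 3. ∎

### 3.3. Excluding unbalanced solutions

A point that satisfies $Mm$ equations need not satisfy $m$ in each switch. A switch that satisfies fewer may have an arbitrary real output, and this output could steer several later switches to inputs at which they gain an equation.

We prevent this with a small number of side equations, which are real analogues of Reed–Solomon parity checks. Their coefficients depend on the solution, so we enumerate them. The enumeration is cheap because all switches in a group share the signal $w_t$, whose value never has to be guessed.

**Proposition 4.** *Fix constants $\Delta$ and $B_0$, and suppose that $(B,m)$ is narrow or $B\le B_0$. Given a $\Delta$-sparse formula $\Phi$ in at most $(M-\Delta^2)d$ variables, one can generate at most*

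$$
2^{\mathcal O\left(M^{3/4}d\log(Md)\right)}
$$

*integer linear systems, spending time $(MB)^{\mathcal O(1)}$ on each. Every system has $MB$ equations and at most $Mm$ unknowns. The formula is satisfiable if and only if, in at least one system, $Mm$ equations can hold simultaneously.*

*Proof.* Build the network with $R=\lceil M^{3/4}\rceil$ and

$$
Z=23(M+1)^{2T}\Gamma^2MQ .
$$

Put $U=4M^{T+1}\Gamma^2$. A *guess* consists of an integer $g_0$ with $|g_0|\le MZ^L$ and integers $g_{te},g'_{te}\in[-U,U]$ for $t\in[T]$ and $0\le e<T$. Its side equations are

$$
F=Qg_0,\qquad\qquad \sum_{i\in G_t}i^e\,o_i=g_{te}\,w_t+g'_{te}\quad(t\in[T],\ 0\le e<T). \tag{9}
$$

For a fixed guess, these are linear equations in the private unknowns. If they are inconsistent, output $MB$ copies of the equation $0=1$. Otherwise, parametrize their solution set by Gaussian elimination, substitute into the $MB$ switch equations, and clear denominators. The side equations therefore add no rows to the system.

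**Step 1: The number of guesses.** We have $T=\mathcal O(M^{1/4})$, $J=\mathcal O(d)$, $\hat m=\mathcal O(1)$ and $\log B=\mathcal O(d)$. With $\Lambda=\log(Md)$, it follows that

$$
\log\Gamma=\mathcal O(d\Lambda),\quad \log Q=\mathcal O(Rd\Lambda),\quad \log U=\mathcal O((T+d)\Lambda),\quad \log Z=\mathcal O((T+Rd)\Lambda).
$$

There are $(2U+1)^{2T^2}(2MZ^L+1)$ guesses. The logarithm of this number is

$$
\mathcal O\bigl((T^3+T^2d+Rd)\Lambda\bigr)=\mathcal O(M^{3/4}d\Lambda).
$$

All coefficients have $(MB)^{\mathcal O(1)}$ bits, so each system is built in the stated time.

**Step 2: A satisfying assignment gives a fit.** Let $\boldsymbol S$ represent a satisfying assignment, and take the point of Proposition 3. It satisfies $Mm$ switch equations, and $F=Qg_0$ for an allowed value of $g_0$. Write $s_i,c_i$ for the integers of Proposition 2(2) for switch $i$ in state $S_i$. For $i\in G_t$,

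$$
o_i=s_iw_t+(3\Gamma i\,s_i+c_i).
$$

Thus (9) holds with $g_{te}=\sum_{i\in G_t}i^es_i$ and $g'_{te}=\sum_{i\in G_t}i^e(3\Gamma i\,s_i+c_i)$. Both lie in $[-U,U]$.

**Step 3: A fit has few deficient switches.** Conversely, consider a real point that satisfies (9) for some guess, and at least $Mm$ switch equations. Call a switch *deficient* if fewer than $m$ of its equations hold. Inputs within a group differ by at least $3\Gamma$, so at most one of them lies in $[-\Gamma,\Gamma]$. By Proposition 2(1), at most $T$ switches satisfy more than $m$ equations, and each of these satisfies exactly $m+1$. Hence at most $T$ switches are deficient.

**Step 4: All outputs are bounded.** We show by induction on $\ell$ that $|o_i|\le Z^\ell$ in layer $\ell$. Let $G_t$ lie in layer $\ell$. The induction hypothesis allows us to apply Lemma 1. A switch $j\in G_t$ that is not deficient satisfies the equations of some state, so

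$$
|o_j|\le\Gamma(u_j+1)\le7\Gamma^2K_\ell\le Z^\ell . \tag{10}
$$

Let $D$ be the set of deficient switches in $G_t$, and fix $i\in D$. Consider

$$
\pi(x)=\prod_{j\in D\setminus\{i\}}(x-j)=\sum_{e<T}\pi_ex^e,
$$

whose degree is less than $T$ by Step 3. We have $|\pi(i)|\ge1$, $\sum_e|\pi_e|\le(M+1)^{T-1}$, and $|\pi(j)|\le M^{T-1}$ for all $j\in[M]$. Combining the side equations of $G_t$ with the weights $\pi_e$ eliminates the other deficient switches:

$$
\pi(i)\,o_i=\sum_{e<T}\pi_e\,(g_{te}w_t+g'_{te})-\sum_{j\in G_t\setminus D}\pi(j)\,o_j .
$$

Using $0\le w_t\le3K_\ell$ and (10), we obtain

$$
|o_i|\le4(M+1)^{T-1}UK_\ell+7M^T\Gamma^2K_\ell\le23(M+1)^{2T}\Gamma^2K_\ell=Z^\ell .
$$

This completes the induction.

**Step 5: A fit gives a satisfying assignment.** By Step 4 and Lemma 1, every input is at least $3\Gamma$. No switch therefore satisfies more than $m$ equations. Since at least $Mm$ equations hold, every switch satisfies exactly $m$. These equations form a state vector $\boldsymbol S$, and our point is the one in Proposition 3. The first side equation gives $F(\boldsymbol S)=Qg_0$, so $\boldsymbol S$ represents a satisfying assignment. ∎

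### 3.4. Computational cost

It remains to choose the switches so that almost all of the information in a choice of $h$ inliers is used. The proof of the next lemma is in Appendix A.1.

**Lemma 2.** *Let $h$ be regular, let $E(n)=\log\binom{n}{h(n)}$, and let $\eta\in(0,1)$. There is a constant $B_0$ such that, for all large $n$, one can compute $B,m,M$ in time $n^{\mathcal O(1)}$, with $(B,m)$ narrow or $B\le B_0$, satisfying*

$$
Mm\le h(n),\qquad M(B-m)\le n-h(n),\qquad (1-\eta)E(n)\le Md\le E(n).
$$

*Moreover, $M\to\infty$ and $\log(Md)=o(M^{1/4})$ as $n\to\infty$.*

*Proof of Theorem 1.* Suppose that such an algorithm exists. We may assume that $\varepsilon\in(0,1)$ is rational. Put $\eta=\varepsilon/4$, fix any $\Delta$, and let $\Phi$ be a $\Delta$-sparse formula in $N$ variables, with $N$ large.

For large $n$, passing from $n-1$ to $n$ increases exactly one of $h(n)$ and $n-h(n)$ by one. Hence $0\le E(n)-E(n-1)\le\log n$. Both $h(n)$ and $n-h(n)$ tend to infinity, so $\log n=o(E(n))$. Let $n$ be the least integer with $(1-2\eta)E(n)\ge N$. Then

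$$
E(n)=(1+o(1))\frac N{1-2\eta},\qquad n=2^{o(N)},
$$

and $n$ can be found in time $2^{o(N)}$.

Take $B,m,M$ from Lemma 2. Since $M\to\infty$, we have $(M-\Delta^2)d\ge(1-2\eta)E(n)\ge N$. Proposition 4 applies and produces $2^{o(Md)}=2^{o(N)}$ systems. To each system, append $h(n)-Mm$ equations $0=0$ and $n-h(n)-M(B-m)$ equations $0=1$. The result has $n$ observations and at most $h(n)$ features. It has an exact fit of coverage $h(n)$ if and only if $Mm$ of the original equations can hold together.

Running the assumed algorithm on all these instances decides $\Phi$ in time

$$
2^{(1-\varepsilon)E(n)+o(N)}=2^{\frac{1-\varepsilon}{1-\varepsilon/2}N+o(N)}=\mathcal O\bigl(2^{(1-\varepsilon/2)N}\bigr).
$$

The saving $\varepsilon/2$ does not depend on $\Delta$. By Proposition 1, this contradicts SETH. ∎

**Remark 1.** Appending further equations $0=0$, and raising the coverage by the same amount, changes neither $k$ nor $p$. Under SETH, the exponent of the bound $\binom{k+p}{p}$ from Section 2.1 is therefore optimal even on instances in which $k+p$ is an arbitrarily small fixed fraction of $n$. ∎

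## 4. Consequences for regression and branch-and-bound

Throughout this section, $h=h(n)$ is regular, $k=n-h$, and $\varepsilon>0$ is arbitrary.

### 4.1. Least trimmed squares

The optimal value of (1) is zero exactly when an exact fit exists. An approximation within any finite factor distinguishes zero from a positive value, so Theorem 1 has the following consequence.

**Corollary 1.** *Under SETH, Problem (1) with $p\le h$ cannot be approximated within any finite factor in time $\binom nh^{1-\varepsilon}|I|^{\mathcal O(1)}$.*

The same argument applies to least trimmed absolute deviations and to minimizing the $h$-th smallest squared residual. The penalized problem requires a rescaling.

**Corollary 2.** *Assume SETH, and fix rational $\lambda\ge0$ and $\mu>0$. The optimal value of Problem (2) with $p\le h$ cannot be computed to additive error $\mu/4$ in time $\binom nh^{1-\varepsilon}|I|^{\mathcal O(1)}$. In particular, time $2^{(1-\varepsilon)n}|I|^{\mathcal O(1)}$ is impossible even when $p\le n/2$.*

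*Proof.* Let $I$ be an exact fit instance with data $(\boldsymbol X,\boldsymbol y)$. Cramer's rule, applied to the normal equations, gives a computable bound $C=2^{|I|^{\mathcal O(1)}}$ with two properties. Every consistent subsystem has a solution of norm at most $C$. Every inconsistent subsystem has residual sum of squares at least $1/C$ at all points.

Choose an integer $W$ of polynomial length such that $\lambda C^2/(2W^2)\le\mu/4$ and $W^2/(2C)\ge\mu(k+1)$. Consider (2) with data $(W^2\boldsymbol X,W\boldsymbol y)$. If an exact fit exists, there is one with $\|\boldsymbol\beta\|_2\le C$, and $\boldsymbol\beta/W$ attains a value of at most $\mu k+\mu/4$. Otherwise, every solution either discards at least $k+1$ observations or retains an inconsistent subsystem. Its value is then at least $\mu(k+1)$. An additive error of $\mu/4$ separates the two cases.

For the last statement, take $h=\lfloor n/2\rfloor$ and use $\binom nh\ge2^n/(n+1)$. ∎

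**Remark 2.** If the number of features $p=p(n)$ is regular and $p=o(n)$, then Corollary 2 matches the region count (4) in the exponent. For $p=\lfloor\log n\rfloor$, for example, it excludes time $n^{(1-\varepsilon)p}|I|^{\mathcal O(1)}$. If $p=\rho n$ with fixed $\rho<1/2$, a gap of up to $2^{p+1}$ remains between $\binom np$ and (4). We do not determine the exponent of Problem (2) in that range. ∎

### 4.2. Best subset selection

**Corollary 3.** *Under SETH, Problem (3) cannot be approximated within any finite factor in time $\binom nk^{1-\varepsilon}|I|^{\mathcal O(1)}$. The same bound applies to deciding whether $\boldsymbol A\boldsymbol w=\boldsymbol b$ has a solution with at most $k$ nonzero entries.*

*Proof.* Given $(\boldsymbol X,\boldsymbol y)$, compute an integer matrix $\boldsymbol A$ with $n$ columns whose kernel is the column space of $\boldsymbol X$. Put $\boldsymbol b=\boldsymbol A\boldsymbol y$. The solutions of $\boldsymbol A\boldsymbol w=\boldsymbol b$ are exactly the residual vectors $\boldsymbol y-\boldsymbol X\boldsymbol\beta$. Thus (3) has value zero if and only if an exact fit of coverage $n-k$ exists. ∎

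### 4.3. Size of branch-and-bound trees

A bound on running time leaves open the possibility that small trees exist but are hard to find. Our reduction is deterministic, which lets us exclude this under NSETH.

Call a branch-and-bound scheme *checkable* if it has a verifier that accepts the trees of the scheme, never accepts a false lower bound, and runs in time $|I|^{\mathcal O(1)}$ times the number of nodes. We place no other restriction on the formulation, relaxations, cuts or disjunctions. In particular, the scheme may use constraints that remove suboptimal integer points, as the hyperplane arrangement constraints do.

**Corollary 4.** *Assume NSETH, and fix a checkable scheme for Problem (1), (2) or (3). For (2), also fix rational $\lambda\ge0$ and $\mu>0$. For infinitely many $n$, there is an instance on which the scheme has no tree with at most $\binom nh^{1-\varepsilon}$ nodes that proves the following:*

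- *for (1) with $p\le h$, or for (3): a positive lower bound, although the optimal value is positive;*
- *for (2) with $p\le h$: a lower bound within $\mu/2$ of the optimal value.*

*Proof.* Suppose that such trees exist for all instances with large $n$. By the proofs of Corollaries 1–3, every negative exact fit instance of Theorem 1 then has a certificate that can be verified in time $\binom nh^{1-\varepsilon}|I|^{\mathcal O(1)}$.

A $\Delta$-sparse formula is unsatisfiable if and only if all the $2^{o(N)}$ instances in the proof of Theorem 1 are negative. Guessing and verifying a tree for each of them takes nondeterministic time $\mathcal O(2^{(1-\varepsilon/2)N})$, where we again assume $\varepsilon<1$. This holds for every $\Delta$, which contradicts NSETH by Proposition 1. ∎

### 4.4. Data of polynomial magnitude

The entries in Theorem 1 may have polynomially many bits. For Problem (2) with a ridge term, large entries are not needed.

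**Theorem 2.** *Assume SETH. For every $\varepsilon>0$ there is a constant $c$ such that the optimal value of Problem (2) cannot be computed in time $\mathcal O(2^{(1-\varepsilon)n})$, even when $\lambda=1$, $p\le n/2$, and $\mu$ and all entries of $(\boldsymbol X,\boldsymbol y)$ are integers of absolute value at most $n^c$.*

The proof is in Appendix A.2. The ridge term bounds the outputs of all switches, which was the purpose of the parity checks in (9). Each block can then form its own group, and a constant number of primes suffices. Under SETH, Theorem 2 separates LTS from binary quadratic optimization, where data of this magnitude allow the $\mathcal O(1.74^n)$ algorithm mentioned in Section 1.

## References

Aggarwal D, Kumar R (2023) Why we couldn't prove SETH hardness of the closest vector problem for even norms! *Proc. FOCS*.

Amaldi E, Kann V (1995) The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoretical Computer Science* 147.

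Bernholt T (2006) Robust estimators are hard to compute. Technical report, Universität Dortmund.

Calabro C, Impagliazzo R, Paturi R (2006) A duality between clause width and clause density for SAT. *Proc. CCC*.

Carmosino ML, Gao J, Impagliazzo R, Mihajlin I, Paturi R, Schneider S (2016) Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. *Proc. ITCS*.

Chen L (2018) On the hardness of approximate and exact (bichromatic) maximum inner product. *Proc. CCC*.

Cygan M, Dell H, Lokshtanov D, Marx D, Nederlof J, Okamoto Y, Paturi R, Saurabh S, Wahlström M (2016) On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12.

Erickson J, Har-Peled S, Mount DM (2006) On the least median square problem. *Discrete & Computational Geometry* 36:593–607.

Gómez A, Neto J (2023) Outlier detection in regression: conic quadratic formulations. arXiv:2307.05975.

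Gupte A, Vaikuntanathan V (2021) The fine-grained hardness of sparse linear regression. arXiv preprint.

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.

Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Khachiyan L (1995) On the complexity of approximating extremal determinants in matrices. *Journal of Complexity* 11.

Meng X, Gómez A, Mazumder R (2026) Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.

Mount DM, Netanyahu NS, Piatko CD, Silverman R, Wu AY (2014) On the least trimmed squares estimator. *Algorithmica* 69:148–183.

Natarajan BK (1995) Sparse approximate solutions to linear systems. *SIAM Journal on Computing* 24.

Price E, Silwal S, Zhou S (2022) Hardness and algorithms for robust and sparse optimization. arXiv:2206.14354.

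Rousseeuw PJ (1984) Least median of squares regression. *Journal of the American Statistical Association* 79.

Stephens-Davidowitz N, Vaikuntanathan V (2019) SETH-hardness of coding problems. *Proc. FOCS*.

Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

Williams R (2018) On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity. *Proc. SODA*.

Xu T, Fattahi S, Gómez A, Küçükyavuz S (2026) Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 2

Write $h=h(n)$, $k=n-h$ and $\nu=\min\{h,k\}$. Choose an integer $C\ge2$ such that $\log x-1\ge(1-\eta)\log(\mathrm e x)$ for all $x\ge C$.

**Case 1: $n/\nu\ge C$.** Put $M=\nu$ and $B=\lfloor n/\nu\rfloor$. Take $m=1$ if $\nu=h$, and $m=B-1$ otherwise. The pair $(B,m)$ is narrow, and $Mm\le h$ and $M(B-m)\le k$ both follow from $MB\le n$. Since $d=\lfloor\log B\rfloor\ge\log(n/\nu)-1$,

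$$
Md\ge(1-\eta)\,\nu\log(\mathrm e n/\nu)\ge(1-\eta)E(n).
$$

By regularity, $M\to\infty$ and $\log d\le\log\log n\le M^{1/5}$.

**Case 2: $n/\nu<C$.** Now $\rho=h/n$ lies in $[1/C,1-1/C]$. For a constant $B\ge C$, put $m=\lfloor\rho B\rfloor\in[1,B-1]$ and $M=\lfloor k/(B-m)\rfloor$. From $(1-\rho)B\le B-m\le(1-\rho)B+1$ we obtain

$$
\frac n{B+C}-1\le M\le\frac nB .
$$

In particular, $Mm\le h$ and $M(B-m)\le k$. Let $H$ be the binary entropy function. The standard estimates for binomial coefficients give

$$
d\ge B\,H(m/B)-\log(B+1)-1,\qquad E(n)\le nH(\rho).
$$

We have $|m/B-\rho|\le1/B$, the function $H$ is uniformly continuous, and $H(\rho)\ge H(1/C)>0$. A sufficiently large constant $B=B_0$, depending only on $\eta$, therefore gives $Md\ge(1-\eta)E(n)$ for all large $n$. In this case $M=\Theta(n)$ and $d=\mathcal O(1)$.

In both cases $\log(Md)=o(M^{1/4})$. Finally,

$$
2^{Md}\le\binom Bm^M\le\binom{MB}{Mm}\le\binom nh,
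$$

because $\binom{a+b}{a}$ is nondecreasing in $a$ and in $b$. ∎

### A.2. Proof of Theorem 2

We may assume $\varepsilon<1$. By SETH, there is a $\Delta$ such that $\Delta$-sparse satisfiability cannot be decided in time $\mathcal O(2^{(1-\varepsilon/2)N})$. Choose constants $m\ge2$ and $B=2m$ such that $(1-\varepsilon)B/d<1-\varepsilon/2$. This is possible because $d/B\to1$ as $m\to\infty$.

**Step 1: The instances.** Given a $\Delta$-sparse formula in $N$ variables, put

$$
M=\lceil N/d\rceil+L,\qquad n=MB+1,\qquad p=Mm .
$$

Build the network of Section 3.2 with $R=1$ and $Z=14n\Gamma^2MQ$. All switches have the form (5), so each output is one of the private unknowns. There are $\mathcal O(1)$ primes, and $Q$, $\Gamma$ and $Z$ are all $n^{\mathcal O(1)}$.

For each integer $g$ with $|g|\le MZ^L$, take the $MB$ switch equations together with the equation $F=Qg$. Write each private unknown in layer $\ell$ as $7\Gamma^2K_\ell$ times a regression coefficient. Then multiply all $n$ equations by

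$$
W=2n\bigl(L(\Gamma MQ)^L+2\bigr).
$$

The resulting rows define $(\boldsymbol X,\boldsymbol y)$. Set $\lambda=1$ and $\mu=p$. This gives $n^{\mathcal O(1)}$ instances of (2), with integer data bounded by $n^c$ for a constant $c$ that depends only on $\varepsilon$. We claim that the formula is satisfiable if and only if some instance has optimal value less than $p(p+1)$.

**Step 2: A satisfying assignment gives a small value.** Take the point of Proposition 3 for a state vector $\boldsymbol S$ that represents a satisfying assignment, and let $g=F(\boldsymbol S)/Q$. This point satisfies $p+1$ of the $n=2p+1$ equations, and it has $\|\boldsymbol\beta\|_\infty\le1$. Discarding the other equations gives a value of at most $p^2+p/2$.

**Step 3: A small value determines a state vector.** Conversely, suppose that $(\boldsymbol\beta,\boldsymbol z)$ has value less than $p(p+1)\le n^2$ for some $g$. Then it retains at least $p+1$ equations, and $\|\boldsymbol\beta\|_\infty\le2n$. Before multiplication by $W$, each retained equation has absolute residual at most $\delta=2n/W<1$. The outputs in layer $\ell$ are bounded by $14n\Gamma^2K_\ell=Z^\ell$, so Lemma 1 gives $u_i\ge3\Gamma$ for all $i$.

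Suppose that switch $i$ retains a set $S'$ of $m+1$ equations. The polynomial $v(x)-\prod_{j\in S'}(x+\alpha_j)$ has degree at most $m$ and has absolute value at most $\delta$ at $m+1$ distinct integers. By Lagrange interpolation, its coefficient of $x^m$ satisfies

$$
|u_i+m-\sigma(S')|\le(m+1)\delta .
$$

This gives $u_i\le2\Gamma$, a contradiction. Every switch therefore retains exactly $m$ equations, and the equation $F=Qg$ is also retained. Let $\boldsymbol S$ be the resulting state vector.

**Step 4: The errors are too small to change an integer.** For switch $i$, the difference between $v$ and the right-hand side of (6) has degree at most $m-1$. Its absolute value is at most $\delta$ at the $m$ points $-\alpha_j$ with $j\in S_i$. Lagrange interpolation at $x=0$ gives

$$
|o_i-s(S_i)u_i-c(S_i)|\le m\Bigl(\max_j\alpha_j\Bigr)^{m-1}\delta\le\Gamma\delta .
$$

Let $\tau_\ell$ be the largest absolute difference, over layers up to $\ell$, between an output at our point and the same output at the point of Proposition 3 for $\boldsymbol S$. By (7), we have $\tau_\ell\le\Gamma MQ\,\tau_{\ell-1}+\Gamma\delta$, with $\tau_0=0$. Hence $MQ\,\tau_L\le L(\Gamma MQ)^L\delta$, and

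$$
|F(\boldsymbol S)-Qg|\le MQ\,\tau_L+\delta\le\bigl(L(\Gamma MQ)^L+1\bigr)\delta<1 .
$$

Both $F(\boldsymbol S)$ and $Qg$ are integers, so they are equal. By Proposition 3, the formula is satisfiable. This proves the claim.

Finally, $n=BN/d+\mathcal O(1)$. An $\mathcal O(2^{(1-\varepsilon)n})$-time algorithm for these instances would decide $\Delta$-sparse satisfiability in time $N^{\mathcal O(1)}2^{(1-\varepsilon)BN/d}=\mathcal O(2^{(1-\varepsilon/2)N})$. This contradicts the choice of $\Delta$. ∎
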